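# The Cost of Recovering Supervised Performance in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When class priors are known, a simple formula recovers the true AUC of a fixed classifier from positive and unlabeled data. A classifier trained on such data, however, differs from the one the same algorithm would produce from correct labels. We determine the cost of recovering the expected AUC of the latter, for a black-box algorithm trained on $k$ examples per class. Let $\alpha$ and $\beta$ be the fractions of positives in the unlabeled and labeled data. We show that $\Theta(k^2)$ examples are necessary and sufficient whenever $\beta-\alpha<1$, and that the optimal number of training runs is $(\beta(1-\alpha))^{-k}$ up to a polynomial factor. Unbiased recovery has an exponent at least twice as large, which we find exactly. We also find the exact exponent for stable algorithms. It shows that any fixed improvement on the worst-case guarantee of the usual procedure, training on positive-unlabeled data and correcting the AUC, requires exponentially many runs.

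## Introduction

Performance estimation can concern either a trained model or the algorithm that produced it (Dietterich 1998). In the first case, one asks how well a particular scoring function separates the classes. In the second, one asks how well the algorithm performs on average when trained on a sample of a given size. With enough correctly labeled data, both questions are answered by training and testing.

In positive-unlabeled learning, the negatives are replaced by unlabeled examples and the positives may be noisy. The first question still has a satisfactory answer. Jain, White, and Radivojac (2017) showed how to convert a model's positive-unlabeled ROC curve, precision-recall curve and area under the ROC curve (AUC) into their true counterparts. Their conversions need only the fractions $\alpha$ and $\beta$ of positives in the unlabeled and labeled data.

Their experiments, however, raise the second question, because the ground truth is a separate model trained on correct labels. The distinction can matter. For the Concrete data with $(\alpha,\beta)=(0.446,0.75)$, their Table 1 gives a positive-unlabeled AUC of 0.567. This converts to 0.72, whereas the supervised model reaches 0.938. The supervised figure is what one would want to know before paying for correct labels, and no conversion theorem covers it.

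This paper establishes how far performance recovery extends to that quantity. For training sets with $k$ examples per class, we obtain the minimax error up to absolute constants, and the exact exponential growth rate of the number of training runs. The optimal number of runs is essentially the number of attempts needed to draw one correctly labeled training set by chance, even though the evaluator cannot recognize that set. The method that attains it fits a bounded table to the training results while ignoring which sample each example came from, and uses this information only in a final conversion. For stable algorithms, we give the exact trade-off between accuracy and the growth rate of the number of runs.

## Problem formulation

Let $f_1$ and $f_0$ be the distributions of positives and negatives on $\mathcal X$. We observe $n$ independent examples from each of
$$g=\beta f_1+(1-\beta)f_0,\qquad f=\alpha f_1+(1-\alpha)f_0,$$
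where $0\le\alpha<\beta\le1$ are known. Our upper bounds hold on any input space, and the lower bounds use $\mathcal X=[0,1]$. To treat the classes symmetrically, write
$$g_1=g,\quad g_0=f,\quad m_1=1-\beta,\quad m_0=\alpha,\quad \Delta=\beta-\alpha,\quad q=\beta(1-\alpha).$$
An example presented as class $b$ is *wrong* if it belongs to class $1-b$. This has probability $m_b$ if it is drawn from $g_b$, and $m_b+\Delta$ if it is drawn from $g_{1-b}$. Note that $m_0+m_1=1-\Delta$.

The AUC of a model $h:\mathcal X\to\mathbb R$ is the probability that it scores a draw from $f_1$ above a draw from $f_0$, with ties counted as one half. Using $g$ and $f$ instead defines $\mathrm{AUC}^{pu}$. The *direct conversion* (Menon et al. 2015; Jain, White, and Radivojac 2017) is
$$\mathrm{AUC}(h)=\frac{\mathrm{AUC}^{pu}(h)-(1-\Delta)/2}{\Delta}.\tag{1}$$

A *training set* $D$ has two sides: $k$ inputs presented as positive and $k$ presented as negative. A *learner* $A$ is a possibly randomized map from training sets to models. By shuffling, we may assume that it ignores the order within each side. Let $\varphi(D)=\mathbb E\,\mathrm{AUC}(A(D))$. The goal is to recover the *supervised performance*
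$$\theta=\mathbb E\,\varphi(D),\qquad D\sim f_1^k\times f_0^k .$$

A *method* receives the two samples and runs $A$ at most $Q$ times, each run using fresh internal randomness. It may choose training sets adaptively, reuse or invent inputs, and inspect the returned models completely. Its *error* on the instance $(A,f_1,f_0)$ is $\mathbb E|\hat\theta-\theta|$.

An instance is *$L$-stable* if replacing one input of any training set changes $\varphi$ by at most $L/k$. Let $Q_k(\varepsilon)$ be the least $Q$ for which some method, with some finite $n$, has error at most $\varepsilon$ on all instances. Define $Q_k(\varepsilon,L)$ in the same way for $L$-stable instances.

Finally, for $r=(r_0,r_1)$ with $0\le r_b\le m_b$, let $\theta(r)$ be the mean of $\varphi(D)$ when side $b$ is drawn from $(1-r_b)f_b+r_bf_{1-b}$. Then $\theta(0)=\theta$. The usual procedure, which trains on labeled versus unlabeled data and applies Equation 1, estimates $\theta(m)$ with $m=(m_0,m_1)$. On an $L$-stable instance, replacing the wrong examples one at a time gives
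$$|\theta(r)-\theta|\le L(r_0+r_1).\tag{2}$$

## Methods

### The case of unbiased recovery

We begin with the immediate extension of Equation 1, which keeps its unbiasedness. Each class distribution is a signed mixture,
$$f_b=\Big(1+\frac{m_b}{\Delta}\Big)g_b-\frac{m_b}{\Delta}\,g_{1-b}.$$
The absolute values of the coefficients sum to $\Gamma_b=1+2m_b/\Delta$. Let
$$\Gamma=\Gamma_0\Gamma_1=\frac{(\alpha+\beta)(2-\alpha-\beta)}{\Delta^2}.$$

**Theorem 1.** *Some method with $Q$ runs is unbiased and has variance at most $\Gamma^{2k}/(\Delta^2Q)$ on every instance. For every $n$, each method with $Q$ runs that is unbiased on every instance has worst-case variance at least $\Gamma^{2k}/(256k^2Q)$.*

*Proof.* Fill each position on side $b$ with a fresh example from $g_b$ or $g_{1-b}$, chosen in proportion to the absolute coefficients. Give it weight $\Gamma_b$ or $-\Gamma_b$, respectively. Run the learner, apply Equation 1 to one fresh test pair, and multiply by all $2k$ weights. The result has mean $\theta$ and magnitude at most $\Gamma^k/\Delta$. Averaging $Q$ independent copies proves the first claim. The second is proved in the Appendix. ∎

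Since $\Delta\le1-m_b$, we have $\Gamma_b\ge1/(1-m_b)$, and hence $\Gamma^{2k}\ge q^{-2k}$. We next reduce the cost to about $q^{-k}$.

### The case of general recovery

We describe a method for estimating any $\theta(r)$. Fix $\delta\in(0,1]$ and set
$$\kappa_b=(m_b-r_b)/\Delta,\qquad c_b=1+(1+\delta)\kappa_b .$$
For each side $b$, build a *pool* of $N$ independent examples. With probability $(1+\kappa_b)/c_b$, example $i$ is drawn from $g_b$ and has weight $w_i=c_b$. Otherwise it is drawn from $g_{1-b}$ and has weight $w_i=-c_b/\delta$.

Let $\omega_i$ be the hidden indicator that example $i$ is wrong. In pool $b$, its mean is $p_b=m_b+\delta\kappa_b\Delta/c_b$. The second term increases with both $\kappa_b\le m_b/\Delta$ and, after substituting this bound, with $\Delta\le1-m_b$. Therefore
$$p_b\ge m_b,\qquad 1-p_b\ge\frac{1-m_b}{1+\delta m_b}\ge(1-m_b)e^{-\delta m_b}.\tag{3}$$
Given $\omega_i$, the input is independent of its weight. Since $\mathbb Ew_i=1$ and $\mathbb E[w_i\omega_i]=m_b-\kappa_b\Delta=r_b$, we have $\mathbb E[w_i\mid\omega_i]=a_b(\omega_i)$, where
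$$a_b(0)=\frac{1-r_b}{1-p_b},\qquad a_b(1)=\frac{r_b}{p_b},$$
with $0/0=0$. Thus $a_b$ is the likelihood ratio that changes the rate of wrong examples from $p_b$ to $r_b$.

Let $\mathcal D$ contain all choices of $k$ indices from each pool, and let $\langle u,v\rangle$ be the average of $u_Dv_D$ over $D\in\mathcal D$. For a set $S$ of indices and a candidate pattern $y\in\{0,1\}^{2N}$ of wrong examples, define
$$w_S=\prod_{i\in S}w_i,\qquad a^y_S=\prod_{i\in S}a_{b(i)}(y_i),\qquad \tilde a^y_S=\min\{a^y_S,B\}.$$
Here $b(i)$ is the pool containing $i$, and $B\ge1$ is a parameter. Call $y$ *admissible* if $\langle a^y,1\rangle\le2$.

**Algorithm 1** (recovery of $\theta(r)$ with tolerance $\xi$).

1. Build the pools and set aside $N$ test examples from each sample, so that $n=3N$ suffices. Let $R(h)$ be Equation 1 evaluated on the test examples and clipped to $[0,1]$.
2. Draw $D_1,\dots,D_Q$ independently and uniformly from $\mathcal D$. Record $R_t=R(A(D_t))$.
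3. Find the table $\Psi\in[0,1]^{\mathcal D}$ of least Euclidean norm such that
$$\Big|\langle\tilde a^y,\Psi\rangle-\frac1Q\sum_{t=1}^Q\tilde a^y_{D_t}R_t\Big|\le\xi\quad\text{for every admissible }y.\tag{4}$$
If there is none, set $\Psi=0$.
4. Return $\langle w,\Psi\rangle$, clipped to $[0,1]$.

Steps 2 and 3 never use the weights. The table can be far from the learner's performance on individual training sets. However, because it is bounded and was chosen without the weights, their cancellations survive in Step 4.

**Theorem 2.** *Let $0<\xi\le1/4$ and*
$$N=\Big\lceil\frac{k+8(1-\Delta)k^2/\delta}{\Delta^2\xi^2}\Big\rceil,\qquad Q=\Big\lceil\frac{10BN}{\xi^2}\Big\rceil .$$
*Let $\mathbb P^*$ be the law under which examples in pool $b$ are independently wrong with probability $r_b$, and let $\tau=\mathbb P^*(a^\omega_D>B)$ for any fixed $D\in\mathcal D$. On every instance, Algorithm 1 satisfies*
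$$\mathbb E|\hat\theta-\theta(r)|\le6\xi+\tau .$$

*Proof.* Write $a=a^\omega$ and $\tilde a=\tilde a^\omega$ for the true pattern, and put $V_b=4m_b/(\delta\Delta^2)$. Direct calculation, $1+\kappa_b\le1/\Delta$ and Equation 3 give
$$\operatorname{Var}w_i=\kappa_b(1+\kappa_b)\frac{(1+\delta)^2}{\delta}\le V_b,\qquad a_b\le\frac{1+\delta m_b}{1-m_b}\le1+V_b .$$
A fixed set $S$ lies in a uniform $D'\in\mathcal D$ with probability at most $(k/N)^{|S|}$. Expanding the product below over subsets of $D$ therefore gives
$$\frac1{|\mathcal D|^2}\sum_{D,D'}\ \prod_{i\in D\cap D'}(1+V_{b(i)})\le\prod_b\Big(1+\frac{V_bk}N\Big)^k\le e^{\xi^2/2}\le1+\xi^2.\tag{5}$$
In particular, $\langle w,1\rangle$ has mean one and variance at most $\xi^2$.

*First, we replace the weights by their conditional means.* Let $\mathcal F$ be generated by the pool inputs, $\omega$, the test examples and all the $(D_t,R_t)$. The table $\Psi$ is $\mathcal F$-measurable. Given $\mathcal F$, the weights are independent with means $a_{b(i)}(\omega_i)\ge0$. Hence
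$$\operatorname{Cov}(w_D,w_{D'}\mid\mathcal F)=a_{D\setminus D'}\,a_{D'\setminus D}\operatorname{Var}(w_{D\cap D'}\mid\mathcal F)\ge0 .$$
Because $0\le\Psi\le1$, it follows that $\operatorname{Var}(\langle w,\Psi\rangle\mid\mathcal F)\le\operatorname{Var}(\langle w,1\rangle\mid\mathcal F)$. The law of total variance yields
$$\mathbb E\langle w-a,\Psi\rangle^2+\operatorname{Var}\langle a,1\rangle\le\operatorname{Var}\langle w,1\rangle\le\xi^2.\tag{6}$$
By Chebyshev's inequality, $\omega$ is admissible with probability at least $1-\xi^2$.

*Next, we compare the table with the learner.* Let $\Phi_D\in[0,1]$ be the mean of $R(A(D))$ over the learner's randomness. Condition on the pools and the test examples. For admissible $y$, the variables $\tilde a^y_{D_t}R_t$ are independent and lie in $[0,B]$. They have mean $\langle\tilde a^y,\Phi\rangle$ and second moment at most $2B$. By Bernstein's inequality and a union bound, $\Phi$ violates Equation 4 with probability at most
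$$2\cdot4^N\exp\Big(-\frac{Q\xi^2}{5B}\Big)\le2\cdot4^Ne^{-2N}\le\frac1N\le\xi^2,$$
where we used $N\ge\xi^{-2}\ge16$.

Thus, outside an event of probability at most $2\xi^2\le\xi/2$, both $\Phi$ and $\Psi$ satisfy the constraint for $y=\omega$. In that case
$$|\langle a,\Psi-\Phi\rangle|\le2\xi+\langle a-\tilde a,1\rangle.\tag{7}$$
The last term has mean at most $\mathbb E[a_D\mathbf 1\{a_D>B\}]=\tau$.

*We now average over the pools.* Condition only on the test examples, and let $\theta_R=\mathbb E^*\Phi_D$. Changing measure gives $\mathbb E\langle a,\Phi\rangle=\theta_R$ and
$$\mathbb E[a_Da_{D'}\Phi_D\Phi_{D'}]=\mathbb E^*[a_{D\cap D'}\Phi_D\Phi_{D'}]\le\mathbb E^*[\Phi_D\Phi_{D'}]+\prod_{i\in D\cap D'}(1+V_{b(i)})-1 .$$
Under $\mathbb P^*$, the U-statistic $\langle1,\Phi\rangle$ is an average, over permutations of the pools, of means of $\lfloor N/k\rfloor$ independent variables in $[0,1]$ (Hoeffding 1963). Its variance is therefore at most $1/(4\lfloor N/k\rfloor)\le\xi^2/2$. With Equation 5, we obtain
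$$\mathbb E(\langle a,\Phi\rangle-\theta_R)^2\le\tfrac32\xi^2.\tag{8}$$

*Finally, we average over the test examples.* For fixed $h$, the same permutation argument bounds the variance of the empirical $\mathrm{AUC}^{pu}$ by $1/(4N)$. Thus $\mathbb E|R(h)-\mathrm{AUC}(h)|\le1/(2\Delta\sqrt N)\le\xi/2$, and so $\mathbb E|\theta_R-\theta(r)|\le\xi/2$.

Clipping cannot increase the error, and it bounds the error by one on the exceptional event. Adding that event, Equations 6–8 and the test error gives
$$\tfrac12\xi+\xi+(2\xi+\tau)+\sqrt{3/2}\,\xi+\tfrac12\xi\le6\xi+\tau.\qquad∎$$

## Lower bounds and results

### Number of training runs

For $\lambda\ge0$, define
$$G(z)=\prod_{b\in\{0,1\}}(1-m_b+m_bz),\qquad I(\lambda)=\sup_{0<z\le1}\big[\lambda\ln z-\ln G(z)\big].$$
This is the large-deviation rate for drawing a training set with at most $\lambda k$ wrong examples. The function $I$ is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous, and $I(0)=\ln(1/q)$. The arithmetic-geometric mean inequality gives $G(z)\ge z^{1-\Delta}$, so $I(\lambda)=0$ for $\lambda\ge1-\Delta$. Differentiating at $z=1$ shows that $I(\lambda)>0$ for $\lambda<1-\Delta$.

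**Theorem 3.** *Let $0<\varepsilon<1/2$. There is an absolute constant $C$ such that*
$$(1-2\varepsilon)\,q^{-k}\le Q_k(\varepsilon)\le\frac{Ck^3}{\Delta^2\varepsilon^4}\,q^{-k}.$$
*Further, for fixed $\alpha,\beta,\varepsilon$ and $L>0$ with $\Delta<1$,*
$$\lim_{k\to\infty}\frac1k\ln Q_k(\varepsilon,L)=I(\varepsilon/L).$$

*Proof.* We start with the upper bounds, taking $\delta=1/k$ in Theorem 2. For $r=0$, Equation 3 shows that $\tau=0$ when
$$B=e^{\delta(1-\Delta)k}q^{-k}.\tag{9}$$
Taking $\xi=\varepsilon/6$ proves the upper bound on $Q_k(\varepsilon)$.

For stable instances, fix $0<\lambda<\min\{\varepsilon/L,1-\Delta\}$. Choose $z\in(0,1)$ so that the rates $r_b=m_bz/(1-m_b+m_bz)$ sum to $\lambda$, and let $\xi=(\varepsilon-L\lambda)/7$. If $D$ has $J$ wrong examples, Equation 3 gives $a^\omega_D\le e\,z^J/G(z)^k$.

Under $\mathbb P^*$, the count $J$ has mean $\lambda k$ and variance at most $k/2$. Chebyshev's inequality thus gives $\tau\le\xi$ for
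$$B=e\,z^{-\sqrt{k/\xi}}\,e^{kI(\lambda)}.$$
By Theorem 2 and Equation 2, the error is at most $7\xi+L\lambda=\varepsilon$, using $e^{kI(\lambda)+O(\sqrt k)}$ runs. Letting $\lambda$ increase to $\min\{\varepsilon/L,1-\Delta\}$ bounds the upper limit by $I(\varepsilon/L)$.

Next, we prove the lower bounds. Let $S_0$ and $S_1$ each consist of $M$ independent uniform points of $[0,1]$, and let $f_b$ be uniform on $S_b$. Define
$$W(D)=2k-\sum_b\#\{\text{distinct points of }S_b\text{ on side }b\text{ of }D\}.$$
Fix $0<\lambda\le1/(2L)$. The learner $A_\pm$ returns $\pm\mathbf 1_{S_1}$ with probability $2L(\lambda-W(D)/k)_+$, and the zero model otherwise. Then
$$\varphi(D)=\tfrac12\pm L(\lambda-W(D)/k)_+ .$$
One replacement changes $W$ by at most one, so both instances are $L$-stable. Their supervised performances are $\frac12\pm d_M$, where $d_M\to L\lambda$ as $M\to\infty$.

Run a method against a dummy learner that always returns the zero model. Let $H$ be the event that some requested training set has $W<\lambda k$. Outside $H$, with the same data and coins, the method gives the same answer for $A_+$ and $A_-$. If its error is at most $\varepsilon$ on all these instances, then
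$$\varepsilon\ge d_M(1-\mathbb P(H)).\tag{10}$$

As $M\to\infty$ with $n$ fixed, sampling without replacement within each class changes probabilities by $o(1)$. After this change, the sample points are independent uniform variables, independent of their classes and of the unsampled points. The requests to the dummy learner are therefore independent of the classes. Almost surely, they contain no unsampled point of $S_0\cup S_1$.

Condition on the sample points and the method's coins, and fix a request $D$. For $0<z\le1$, the expectation of $z^{W(D)}$ factors as follows.

- A position on side $b$ that holds an invented point, or repeats an earlier point on that side, contributes $z\le1-m_b+m_bz$.
- The first occurrence of a sample point used only on side $b$ is wrong with probability at least $m_b$. It contributes at most $1-m_b+m_bz$.
- A sample point used on both sides is wrong on exactly one. Its first occurrences on the two sides together contribute $z\le G(z)$.

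Hence $\mathbb Ez^{W(D)}\le G(z)^k$. Markov's inequality and a union bound give $\mathbb P(H)\le Qe^{-kI(\lambda)}+o(1)$. Equation 10 now implies
$$Q_k(\varepsilon,L)\ge\Big(1-\frac{\varepsilon}{L\lambda}\Big)e^{kI(\lambda)}.$$
Letting $k\to\infty$ and then $\lambda\downarrow\varepsilon/L$ completes the stable case. Since $Q_k(\varepsilon)\ge Q_k(\varepsilon,L)$ for every $L$, taking $L=1/(2\lambda)$ and $\lambda\downarrow0$ proves the remaining bound. ∎

Theorem 3 shows exactly how far the usual procedure can be improved. By Equation 2, averaging that procedure over a constant number of runs on fresh data achieves any error above $L(1-\Delta)$ on $L$-stable instances. Every fixed error below $\min\{L(1-\Delta),1/2\}$ has $I(\varepsilon/L)>0$, and so requires exponentially many runs, however much data is available.

### Sample size

We now allow unlimited runs and count examples. Let
$$K=\frac{k+(1-\Delta)k^2}{\Delta^2}.$$

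**Theorem 4.** *The least worst-case error attainable with $n$ examples from each distribution lies between*
$$\tfrac1{512}\min\{1,\sqrt{K/n}\}\quad\text{and}\quad30\min\{1,\sqrt{K/n}\}.$$
*The lower bound holds for a threshold learner known to the method. Moreover, for every $\delta\in(0,1]$ and $0<\varepsilon<1/2$, error $\varepsilon$ is attainable with $n=O(K/(\delta\varepsilon^2))$ and, simultaneously, $Q=O(n\varepsilon^{-2}q^{-(1+\delta)k})$.*

*Proof.* Apply Theorem 2 with $r=0$ and $B$ from Equation 9. Since $e^{1-\Delta}\le1/q$, the choice $\xi=\varepsilon/6$ proves the last claim. For the upper bound, take $\delta=1$ and $\xi=5\sqrt{K/n}$. If $\xi\le1/4$, then $3N\le24K/\xi^2\le n$ and the error is at most $6\xi$. Otherwise the constant answer $1/2$ suffices.

For the lower bound, we may exchange the classes and the samples, which maps $(\alpha,\beta)$ to $(1-\beta,1-\alpha)$. We can thus assume $\alpha+\beta\ge1$, so that $\beta\ge1/2$ and $\alpha\ge(1-\Delta)/2$.

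Let the learner return the indicator that $x$ exceeds every training negative. If $f_1=\mathrm{Bernoulli}(s)$ and $f_0=\mathrm{Bernoulli}(t)$, then
$$\theta=\tfrac12+\tfrac12(s-t)(1-t)^k .$$
For $0\le u\le1/(8k)$, take
$$s=\tfrac12-(1-\beta)u,\qquad t=\tfrac1{8k}+\beta u,$$
and call the resulting performance $\theta_u$. The difference $s-t$ is at least $3/8$ at $u=0$ and decreases with $u$. Also, $(1-t)^{k-1}\ge3/4$ throughout. Therefore
$$\theta_0-\theta_u\ge\tfrac3{16}\cdot k\beta u\cdot\tfrac34\ge\frac{ku}{16}.$$

The distribution $g$ does not depend on $u$, while $f=\mathrm{Bernoulli}(\pi+\Delta u)$ with
$$\pi=\frac\alpha2+\frac{1-\alpha}{8k},\qquad\frac12\ge\pi\ge\max\Big\{\frac\alpha2,\frac1{8k}\Big\}\ge\frac{1-\Delta+1/k}{16}.$$
The Kullback–Leibler divergence of the data at $u$ from the data at $0$ is at most $n\Delta^2u^2/(\pi(1-\pi))$. Choose
$$u=\min\Big\{\frac1{8k},\frac{\sqrt{\pi/n}}{2\Delta}\Big\}.$$
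The divergence is then at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. On one of the two instances, the error is consequently at least
$$\frac{\theta_0-\theta_u}4\ge\frac{ku}{64}\ge\frac1{512}\min\{1,\sqrt{K/n}\}.\qquad∎$$

With correct labels, $\Delta=1$ and $K=k$. Any fixed amount of contamination makes the sample size quadratic in $k$.

### Numerical illustration

Table 1 evaluates the two growth factors at priors reported by Jain, White, and Radivojac (2017). The entries come from the formulas above; no models were trained.

| Data | $\alpha$ | $\beta$ | Unbiased, $\Gamma^2$ | Optimal, $1/q$ |
|---|---|---|---|---|
| Bank | 0.095 | 1.00 | 1.46 | 1.10 |
| Housing | 0.268 | 1.00 | 3.00 | 1.37 |
| Housing | 0.330 | 0.75 | 31.7 | 1.99 |
| Wine | 0.612 | 0.75 | 2082 | 3.44 |

*Table 1: Base of the exponential in the worst-case number of training runs.*

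The gap can be arbitrarily large. As $\alpha$ and $\beta$ approach $1/2$, the unbiased base diverges while the optimal base tends to 4.

## Related work

### Performance recovery

Menon et al. (2015) and Jain, White, and Radivojac (2017) give the conversions on which we build, and Claesen et al. (2015) bound the true ROC and precision-recall curves. Later work treats other measures (Ramola, Jain, and Radivojac 2019), model selection (Wang et al. 2025), partial AUC (Kumagai et al. 2026) and semiparametric inference (Chang et al. 2026). These corrections concern the scoring function being evaluated. To our knowledge, the supervised performance of a black-box learner has not previously been given matching bounds in this setting. With correct labels, Luo and Barber (2024) show that assumption-free inference about an algorithm requires many times its training size. The case $\Delta=1$ of Theorem 4 agrees with their finding.

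### Black-box noise correction

Signed weights are standard in learning with label noise (Natarajan et al. 2013). Their product in Theorem 1 is the quasi-probability estimator of quantum error mitigation (Temme, Bravyi, and Gambetta 2017), where Cramér–Rao arguments also give exponential lower bounds (Tsubouchi, Sagawa, and Yoshioka 2023). Misclassification SIMEX (Küchenhoff, Mwalili, and Lesaffre 2006) reruns a procedure with added noise and extrapolates to zero noise. When used as a black-box method, it is subject to Theorem 3.

Rerunning a learner until one training set is likely to be clean goes back to Kearns and Li (1993). Validation can then select a good model, but this does not estimate the mean performance of the clean runs. Steinke and Steinke (2025) study a related trade-off between samples and queries for private estimation of a concentrated black-box statistic. Our hidden-support learner is of the same type as the function in their lower bound. Replacing a sparse sample by a bounded function that passes the same tests is the idea behind dense model theorems (Green and Tao 2008; Reingold et al. 2008). What we add is that choosing this function without the noisy labels makes it safe to apply the signed conversion to it.

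## Conclusions

Performance recovery extends from a fixed classifier to the supervised performance of any learner. Under fixed contamination, it takes quadratically many examples and, up to a polynomial factor, $(\beta(1-\alpha))^{-k}$ training runs. For stable learners, no method with subexponentially many runs improves the guarantee of training on positive-unlabeled data and converting the result by a fixed amount.

Our bounds count examples and training runs. Step 3 of Algorithm 1 has up to $4^N$ constraints, so we do not propose it as a practical procedure. The lower bounds on runs use specially constructed learners and leave room for methods that exploit a learner's internal structure. It remains open whether $O(k^2)$ examples and $q^{-k}\,\mathrm{poly}(k)$ runs suffice simultaneously.

## Appendix

### Lower bound for unbiased methods

We prove the second claim of Theorem 1. Draw $S_0$ and $S_1$ as in Theorem 3, and let $\zeta=1/(4k)$. Let $f_b$ put mass $\zeta$ on the point $b$ and spread the rest uniformly on $S_b$. The models $\pm\mathbf 1_{\{1\}}$ have AUC $(1\pm\zeta)/2$.

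Let $\psi$ equal $\Gamma_1$ on $S_1$, $-\Gamma_0$ on $S_0$, and zero elsewhere. These values satisfy
$$\beta\Gamma_1-(1-\beta)\Gamma_0=1,\qquad\alpha\Gamma_1-(1-\alpha)\Gamma_0=-1.\tag{11}$$
Let $F(D)$ be the product of $\psi$ over the $2k$ inputs if they are distinct, and zero otherwise. It is bounded independently of $M$.

For small $|t|$, the learner $A_t$ returns $\sigma\mathbf 1_{\{1\}}$, where $\sigma$ is a random sign with mean $tF(D)$. Its supervised performance is $\frac12+t\ell_M$, where $\ell_M$ does not depend on the locations of the points and
$$\lim_{M\to\infty}|\ell_M|=\frac\zeta2(1-\zeta)^{2k}\Gamma^k\ge\frac{\Gamma^k}{16k}.\tag{12}$$

Consider an unbiased method with finite worst-case variance $v$. We may assume that it makes exactly $Q$ requests $D_1,\dots,D_Q$, receiving signs $\sigma_1,\dots,\sigma_Q$. Let $\mathbb P_t$ be the law of the whole experiment, including $S_0$ and $S_1$. Then
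$$\frac{d\mathbb P_t}{d\mathbb P_0}=\prod_{j=1}^Q\big(1+t\sigma_jF(D_j)\big).$$
Differentiating $\mathbb E_t(\hat\theta-\frac12)=t\ell_M$ at zero gives
$$\ell_M=\mathbb E_0\Big[(\hat\theta-\tfrac12)\sum_j\sigma_jF(D_j)\Big].$$

Under $\mathbb P_0$, the signs and the method's coins are independent of the samples and of $S_0,S_1$. Conditioning on everything the method observes, we may therefore replace $F$ by
$$\bar F(D)=\mathbb E[F(D)\mid\text{sample points}].$$
Each $\sigma_j$ is a fair sign independent of the past, so the terms $\sigma_j\bar F(D_j)$ are orthogonal. The Cauchy–Schwarz inequality gives
$$\ell_M^2\le v\sum_{j=1}^Q\mathbb E_0\bar F(D_j)^2.\tag{13}$$

Call a sample point *hidden* if it is neither 0 nor 1. With probability $1-o(1)$ as $M\to\infty$, the hidden points are distinct. Given such a sample, consider an assignment of classes to them with $n_b$ points in class $b$. Its conditional probability is proportional to its probability under independent classes, with positive rates $\beta$ and $\alpha$ in the two samples, multiplied by
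$$\prod_b\prod_{i=0}^{n_b-1}(1-i/M).$$
This factor tends to one uniformly over assignments, since $n$ is fixed.

Now $\bar F(D)=0$ unless $D$ consists of distinct hidden sample points. In that case, Equation 11 gives $|\bar F(D)|=1+o(1)$, uniformly in $D$. Since $F$ is bounded, samples with repeated hidden points contribute $o(1)$ to Equation 13. Letting $M\to\infty$ and using Equation 12 yields $v\ge\Gamma^{2k}/(256k^2Q)$. ∎
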